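\documentclass[12pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\renewcommand{\P}{\mathcal{P}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\e}{\epsilon}
\renewcommand{\phi}{\varphi}

\begin{document}

\title{Optimal lower bounds on the subgeometric convergence of adaptive Markov chain Monte Carlo}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how fast adaptive Markov chain Monte Carlo can converge under the tail and growth conditions of Brown and Rosenthal. For every concave growth function, we give a rate that some adaptive process attains and that no adaptation plan improves in order. For tail exponent $p$ and growth function $cv^\beta$, the optimal polynomial exponent is $p/(1-\max\{p,\beta\})$, where the known bound gives $p/[(1-p)(1-\beta)]$. In this case we also find the exact leading constant, a Markov chain attaining it, and sharp bounds on how small the error can be at exceptional times. The rates hold in total variation and, for log-Lipschitz Lyapunov functions, for weak convergence. The results are applied to adaptive Langevin and random-walk Metropolis algorithms.
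\end{abstract}

\section{Introduction}

Suppose that samples are needed from a probability measure $\pi$ on a Polish space $\X$. Adaptive Markov chain Monte Carlo (MCMC) \cite{haario,rr} produces them with a family of Markov kernels $(\P_\gamma)_{\gamma\in\Y}$, choosing $\gamma$ at each step from the history of the run. When $\pi$ has heavy tails and all the kernels move slowly, no choice gives fast convergence. Brown and Rosenthal \cite[Theorem 1]{br} made this quantitative. They assume that a Borel function $V:\X\to[1,\infty)$, a concave function $\phi:(0,\infty)\to(0,\infty)$, and constants $C\in(0,1]$ and $p\in(0,1)$ satisfy
\begin{align}
(\P_\gamma V)(x)-V(x)&\le\phi(V(x)) &&\text{for all }(x,\gamma)\in\X\times\Y,\label{eq:growth}\\
\pi(V\ge r)&\ge Cr^{-p} &&\text{for all }r\ge1.\label{eq:tail}
\end{align}
In their notation $V=W^\alpha$ and $p=\kappa/\alpha$. They conclude that, under any adaptation plan started at $x_0$, the total variation error $D_t$ at time $t$ satisfies
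\begin{equation}
D_t\ge(1-p)M_*\,h(t)^{-p/(1-p)},\qquad M_*=C(Cp)^{p/(1-p)},
\label{eq:br}
\end{equation}
where $h'=\phi(h)$ and $h(0)=V(x_0)$.

The proof of \eqref{eq:br} bounds $\E\phi(V(X_t))$ by $\phi(\E V(X_t))$, as if all the mass of $V(X_t)$ sat at its growing mean. A process that converges to $\pi$ keeps most of its mass where $V$ is of order one. Small errors at earlier times therefore slow the growth of the moment, and this forces a larger error at later times.

The main contribution of this paper is to turn that observation into the optimal lower bound under \eqref{eq:growth} and \eqref{eq:tail}. Theorem~\ref{thm:main} is an explicit inequality, valid for every plan and every time, which contains \eqref{eq:br} with a better constant. It shows that no plan has $D_t=o(r_t^{-p})$, where $r_t$ is given by a scalar recursion. Theorem~\ref{thm:attain} constructs, for every concave $\phi$, a process with $D_t=r_t^{-p}$. Table~\ref{table:rates} compares the rates. For example, $p=1/2$ and $\phi(v)=v^{3/4}$ give $t^{-2}$ in place of $t^{-4}$. For polynomial $\phi$ we obtain the exact leading constant as well, and Theorem~\ref{thm:notail} dispenses with the power tail.

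\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|c|c|c|}
\hline
$\phi(v)$ for large $v$ & Rate in \eqref{eq:br} & Optimal rate $r_t^{-p}$\\
\hline
$cv^\beta$, $0\le\beta<p$ & $t^{-p/[(1-p)(1-\beta)]}$ & $t^{-p/(1-p)}$\\
\hline
$cv^p$ & $t^{-p/(1-p)^2}$ & $(t\log t)^{-p/(1-p)}$\\
\hline
$cv^\beta$, $p<\beta<1$ & $t^{-p/[(1-p)(1-\beta)]}$ & $t^{-p/(1-\beta)}$\\
\hline
$cv/(\log v)^\beta$, $\beta>0$ & $\exp\{-\frac{p+o(1)}{1-p}n_t\}$ & $\exp\{-\frac{p+o(1)}{(1-p)^{1/(1+\beta)}}n_t\}$\\
\hline
\end{tabular}
\caption{Rates under \eqref{eq:growth} and \eqref{eq:tail}, with $n_t=[(1+\beta)ct]^{1/(1+\beta)}$. Each rate in the last column is attained, and no plan has an error of smaller order as $t\to\infty$.}
\label{table:rates}
\end{table}

For a general plan, $D_t$ exceeds a constant multiple of $r_t^{-p}$ at infinitely many times, which may depend on the plan. It does so at all times if the plan has a matching upper bound. Some qualification of this kind is necessary, since a plan can gain accuracy at a chosen time by being inaccurate beforehand. Example~\ref{ex:poly} and Proposition~\ref{prop:tradeoff} give the exact exponent in this trade-off.

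The comparison of target tails with moment bounds is due to Hairer \cite[Theorem 3.6, Corollary 3.7]{hairer}, and its extension to adaptive processes in \cite{br} is the closest earlier work. For Markov processes, it was carried over to Wasserstein distances in \cite{sandric}. Bre\v{s}ar and Mijatovi\'c \cite{bm} and Bre\v{s}ar, Mijatovi\'c and Roberts \cite{bmr} derive the tail bound from further drift conditions; the latter identify polynomial rates in examples up to arbitrarily small powers. He et al.\ \cite{he} reduce the loss to logarithms for Langevin diffusions and proximal samplers by using moments of growing order. In these arguments the moment bound is an input, obtained without reference to the distance from $\pi$. Conductance gives a different approach for invariant Markov kernels \cite{alpw}, and the analogous optimality question for upper bounds is studied in \cite{qh}. We are not aware of an earlier determination of the optimal rate under \eqref{eq:growth} and \eqref{eq:tail}, even for a single kernel.

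Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:lower} proves the general lower bounds. Section~\ref{sec:constants} computes the constants, and Section~\ref{sec:upper} constructs the processes that attain the bounds. Section~\ref{sec:example} treats two standard algorithms, and Section~\ref{sec:discussion} closes with some open questions.

\section{Preliminaries}
\label{sec:prelim}

We use the framework of \cite{br}. The kernels $\P_\gamma(x,\cdot)$ are jointly measurable in $(\gamma,x)$, and the process starts from a fixed pair $(\gamma_0,x_0)$. At time $t\ge1$, an \emph{adaptation plan} draws $\Gamma_t$ from a probability kernel depending on $(\Gamma_s,X_s)_{s<t}$. Given this history and $\Gamma_t$, the state $X_t$ has law $\P_{\Gamma_t}(X_{t-1},\cdot)$. The kernels need not preserve $\pi$.

Write $\Z_+=\{0,1,\dots\}$, use $\wedge$ and $\vee$ for minimum and maximum, and let $\mu(f)=\int f\,d\mu$. The relation $\asymp$ means that the ratio of the two sides stays between two positive constants. Let $\mu_t$ be the law of $X_t$, and put $v_0=V(x_0)$ and $m_t=\mu_t(V)$. Under \eqref{eq:growth}, every plan satisfies
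\begin{equation}
m_{t+1}\le m_t+\mu_t(\phi(V)).
\label{eq:step}
\end{equation}
These moments are finite because $\phi(v)\le\phi(1)v$ for $v\ge1$. We denote the right derivative of $\phi$ by $\phi'$.

The errors of interest are $D_t=\sup_E|\mu_t(E)-\pi(E)|$, over Borel sets $E$, and the weak distance $\W_{d\wedge1}(\mu_t,\pi)$. The latter is the infimum of $\E[d(X,X')\wedge1]$ over couplings of $\mu_t$ and $\pi$, where $d$ is the metric on $\X$. We treat both through
\[
\Delta_t=\sup_{r\ge1}\frac{|\mu_t(V\wedge r)-\pi(V\wedge r)|}{r}.
\]
The function $(V\wedge r)/r=\exp\{0\wedge(\log V-\log r)\}$ takes values in $[0,1]$, and it is $L_V$-Lipschitz if $\log V$ is. Hence
\begin{equation}
\Delta_t\le D_t,\qquad\text{and}\qquad\Delta_t\le(1\vee L_V)\,\W_{d\wedge1}(\mu_t,\pi)\ \text{ if $\log V$ is $L_V$-Lipschitz}.
\label{eq:metrics}
\end{equation}

\section{Optimal lower bounds for adaptive MCMC}
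\label{sec:lower}

The rates come from a recursion in which a fixed distribution is truncated at a rising level.

\begin{definition}
A \emph{reference variable} is a random variable $Z$ in $[1,\infty]$ with $\E Z=\infty$. For $r\ge1$ put
\[
\omega(r)=\E[Z\wedge r],\qquad\Phi(r)=\E[\phi(Z\wedge r)],\qquad H(r)=\int_{v_0}^r\frac{\Prob(Z>v)}{\Phi(v)}\,dv.
\]
The function $\omega$ is an increasing bijection of $[1,\infty)$. The \emph{levels} of $Z$ are defined by
\begin{equation}
r_0=v_0,\qquad\omega(r_{t+1})=\omega(r_t)+\Phi(r_t).
\label{eq:levels}
\end{equation}
\end{definition}

By Lemma~\ref{lem:levels} in the appendix, $r_t\uparrow\infty$, $H(r_t)\le t$, and $\omega(r_t)\le h(t)$. Moreover, $H(r_t)\sim t$ when $\phi(v)/v\to0$.

We mostly use the Pareto variables $Z_q$ with $\Prob(Z_q>v)=v^{-q}$ for $v\ge1$, where $q\in[0,1)$ and $Z_0=\infty$. For these,
\begin{equation}
r^{1-q}\le\omega(r)=\frac{r^{1-q}-q}{1-q}\le\frac{r^{1-q}}{1-q},
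\label{eq:omega}
\end{equation}
and $H(r)=\int_{v_0}^rdv/\phi_q(v)$ with
\[
\phi_q(r)=\phi(r)+qr^q\int_1^r\phi(v)v^{-q-1}\,dv.
\]

\begin{theorem}
\label{thm:main}
Assume \eqref{eq:growth} and \eqref{eq:tail}. Let $q\in[0,1)$, and let $\omega$ and $r_t$ be those of $Z_q$. For every adaptation plan and every $t\in\Z_+$,
\begin{equation}
D_t\ge\Delta_t\ge\frac{M_*}{[A_t\,\omega(r_t)]^{p/(1-p)}},
\label{eq:main}
\end{equation}
where $A_t=1$ if $q=0$, and otherwise
\[
A_t=6\max\{v_0^q,\ r_1^q\Delta_0,\ r_2^q\Delta_1,\ \dots,\ r_t^q\Delta_{t-1}\}.
\]
In particular, with $q=p$, every plan satisfies
\begin{equation}
\limsup_{t\to\infty}r_t^p\Delta_t>0.
\label{eq:limsup}
\end{equation}
If this upper limit is finite, then $\inf_tr_t^p\Delta_t>0$.
\end{theorem}

The case $q=0$ gives \eqref{eq:br} without the factor $1-p$. Through \eqref{eq:metrics}, it also gives the weak rate of \cite[Theorem 4]{br} with an explicit constant. Since $r_t^{1-p}\le h(t)$ when $q=p$, the rate in \eqref{eq:limsup} is never smaller than the rate in \eqref{eq:br}.

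We first prove a replacement for Jensen's inequality. It rests on the standard description of the increasing concave order by the functions $v\wedge r$ \cite[Chapter 4]{ss}.

\begin{lemma}
\label{lem:compare}
Assume \eqref{eq:growth} and fix any reference variable. Suppose that, for some $s\in\Z_+$ and $A>0$,
\begin{equation}
\mu_s(V\wedge r)\le A\omega(r)\qquad\text{for all }1\le r\le r_s.
\label{eq:dominated}
\end{equation}
Then
\[
m_{s+1}-A\omega(r_{s+1})\le[1+\phi'(r_s)]\,[m_s-A\omega(r_s)].
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:mixture}, $\phi(v)=\int(v\wedge r)\lambda(dr)$ for $v\ge1$, where $\lambda$ is a measure on $[1,\infty]$ with $\lambda((r_s,\infty])=\phi'(r_s)$. Put $I=\int_{[1,r_s]}\omega\,d\lambda$. Splitting the integral at $r_s$ gives
\[
\mu_s(\phi(V))\le AI+\phi'(r_s)m_s,\qquad\Phi(r_s)=I+\phi'(r_s)\omega(r_s).
\]
Thus $\mu_s(\phi(V))-A\Phi(r_s)\le\phi'(r_s)[m_s-A\omega(r_s)]$. Now use \eqref{eq:step} and \eqref{eq:levels}.
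\end{proof}

No upper bound on the tail of $\pi$ is assumed, so \eqref{eq:dominated} cannot be read off from the target. We obtain it by comparing the process with itself at an earlier time.

\begin{lemma}
\label{lem:moment}
Assume only \eqref{eq:growth}, and use the notation of Theorem~\ref{thm:main}. Then $m_t\le A_t\omega(r_t)$ for all $t$. If $q>0$ and $\sup_tr_t^q\Delta_t<\infty$, then $A_\infty=\sup_tA_t$ is finite and
\begin{equation}
\mu_t(V\wedge r)\vee\pi(V\wedge r)\le A_\infty\,\omega(r)\qquad\text{for all }t\in\Z_+,\ r\ge1.
\label{eq:apriori}
\end{equation}
\end{lemma}

\begin{proof}
Fix $t$ and put $A=A_t$. We show by induction that $m_s\le A\omega(r_s)$ for $s\le t$. The case $s=0$ follows from $v_0\le v_0^q\omega(v_0)$. Suppose the claim holds up to some $s<t$. By Lemma~\ref{lem:compare}, it suffices to check \eqref{eq:dominated}. This is trivial if $q=0$, since then $\omega(r)=r$.

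Let $q>0$, put $B=A/6$, and fix $1\le r\le r_s$. If $r<2v_0$, then
\[
\mu_s(V\wedge r)\le r\le(2v_0)^qr^{1-q}\le A\omega(r).
\]
Otherwise there is $j<s$ with $r_j\le r/2<r_{j+1}$. The definition of $A_t$ gives $\Delta_j\le2Br^{-q}$ and $\Delta_s\le Br^{-q}$. Comparing both $\mu_s$ and $\mu_j$ with $\pi$,
\[
\mu_s(V\wedge r)\le m_j+r(\Delta_j+\Delta_s)\le A\omega(r/2)+\tfrac12Ar^{1-q}\le A\omega(r).
\]
The last step uses $\omega(r)-\omega(r/2)=\int_{r/2}^rv^{-q}dv\ge r^{1-q}/2$. This completes the induction.

For the second claim, $r_{t+1}/r_t$ is bounded by Lemma~\ref{lem:levels} and \eqref{eq:omega}, so $A_\infty<\infty$. We have just proved the bound on $\mu_t(V\wedge r)$ for $r\le r_t$. For $r>r_t$ it follows from $m_t\le A_\infty\omega(r_t)$. Since $\Delta_t\to0$, it passes to $\pi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Integrating \eqref{eq:tail} gives $\pi(V\wedge r)\ge C(r^{1-p}-p)/(1-p)$ for $r\ge1$. Choose $r$ with $r^{1-p}=1+(1-p)m_t/(Cp)$. Then $\pi(V\wedge r)-m_t\ge Cr^{1-p}$. Also $r^{1-p}\le m_t/(Cp)$, because $m_t\ge1\ge C$. Therefore
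\begin{equation}
\Delta_t\ge C\left(1+\frac{(1-p)m_t}{Cp}\right)^{-p/(1-p)}\ge M_*m_t^{-p/(1-p)}.
\label{eq:convert}
\end{equation}
Lemma~\ref{lem:moment} now gives \eqref{eq:main}.

Take $q=p$. If $r_t^p\Delta_t$ is unbounded, then \eqref{eq:limsup} holds. Otherwise $A_\infty<\infty$, and \eqref{eq:omega} and \eqref{eq:main} give $r_t^p\Delta_t\ge M_*[(1-p)/A_\infty]^{p/(1-p)}$ for every $t$.
\end{proof}

\begin{example}[Polynomial growth]
\label{ex:poly}
Let $\phi(v)\sim cv^\beta$ with $c>0$ and $\beta\in[0,1)$, and let $q\in(0,1)$. For large $r$, $\phi_q(r)$ has order $r^q$, $r^q\log r$, or $r^\beta$ according as $\beta<q$, $\beta=q$, or $\beta>q$. Since $H(r_t)\sim t$, the levels of $Z_q$ satisfy, respectively,
\[
r_t\asymp t^{1/(1-q)},\qquad r_t\asymp(t\log t)^{1/(1-q)},\qquad r_t\asymp t^{1/(1-\beta)}.
\]
Taking $q=p$ gives the first three rows of Table~\ref{table:rates}.

Other values of $q$ improve the exponent in \eqref{eq:br} at \emph{all} times for any plan that converges at some polynomial rate. Let $0<u<(\beta\wedge p)/(1-\beta)$ and take $q=u(1-\beta)$. Then \eqref{eq:main} shows that
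\begin{equation}
\Delta_t=O(t^{-u})\quad\Longrightarrow\quad\inf_{t\ge1}t^{\ell(u)}\Delta_t>0,\qquad\ell(u)=\frac{p}{1-p}\left(\frac1{1-\beta}-u\right).
\label{eq:tradeoff}
\end{equation}
The exponent in \eqref{eq:br} is $\ell(0)$. As $u$ increases to the end of its range, $\ell(u)$ decreases to the optimal exponent.
\end{example}

\begin{example}[Nearly linear growth]
Let $\phi(v)\sim cv/(\log v)^\beta$ with $c,\beta>0$. Then $\phi_p\sim\phi/(1-p)$, so $H(r)\sim(1-p)(\log r)^{1+\beta}/[(1+\beta)c]$. Solving $H(r_t)\sim t$ gives the last row of Table~\ref{table:rates}. In \cite[Example 3]{br}, where $p=1/2$, the coefficient of $n_t$ falls from $1$ to $2^{-\beta/(1+\beta)}$.
\end{example}

\begin{example}[Warm starts]
Suppose also that $\pi(V\ge r)=O(r^{-p})$, every kernel preserves $\pi$, and the plan is a deterministic schedule. If $\mu_{t_0}\le K\pi$ for some $t_0$ and $K$, the same holds at all later times. So \eqref{eq:dominated} holds for $Z_p$ and all $s$ with a single $A\ge v_0$. Lemma~\ref{lem:compare} and \eqref{eq:convert} give $\inf_tr_t^p\Delta_t>0$, with no upper bound on the error required.
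\end{example}

Convergence alone, at no specified rate, already improves \eqref{eq:br} by a factor tending to infinity.

\begin{proposition}
Assume \eqref{eq:growth} and \eqref{eq:tail}, with $\phi(v)\to\infty$ and $\phi(v)/v\to0$. Every plan with $\Delta_t\to0$ satisfies $h(t)^{p/(1-p)}\Delta_t\to\infty$.
\end{proposition}

\begin{proof}
By \eqref{eq:convert}, it suffices to show $m_t=o(h(t))$. Fix $\delta\in(0,1)$. Since $\mu_t(V>K)\le\pi(V\wedge K)/K+\Delta_t$, there is $K$ with $\sup_t\mu_t(V>K)\le\delta$. Jensen's inequality on $\{V>K\}$ and the monotonicity of $\phi(v)/v$ give $\mu_t(\phi(V))\le\phi(K)+\delta\phi(m_t/\delta)$.

With $u_t=m_t/\delta$ and $N=\phi(K)/\delta$, we obtain $u_{t+1}\le u_t+\phi(u_t)+N$. Hence $\int_{u_0}^{u_t}dv/(\phi+N)\le t=\int_{v_0}^hdv/\phi$, where $h=h(t)$. Whenever $u_t>h$, it follows that
\[
\frac{h}{\phi(h)+N}\log\frac{u_t}{h}\le\int_h^{u_t}\frac{dv}{\phi(v)+N}\le O(1)+N\int_{v_0}^h\frac{dv}{\phi(v)^2}.
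\]
Fix $v_1\ge v_0$. On $[v_1,h]$ we have $\phi(v)\ge\phi(v_1)\vee[v\phi(h)/h]$, which gives $\int_{v_1}^h\phi^{-2}\le2h/[\phi(v_1)\phi(h)]$. As $v_1$ is arbitrary and $h/\phi(h)\to\infty$, the right side of the display is $o(h/\phi(h))$. Thus $\limsup m_t/h(t)\le\delta$, and we let $\delta\downarrow0$.
\end{proof}

We now drop \eqref{eq:tail}. In the first part of the next theorem, the target supplies its own reference variable.

\begin{theorem}
\label{thm:notail}
Assume \eqref{eq:growth} and fix any adaptation plan.
\begin{enumerate}
\item Suppose $\pi(V)=\infty$ and $\phi(v)/v\to0$. Let $r_t$ be the levels of a variable with the law of $V$ under $\pi$. Then for every $L>1$,
\[
\limsup_{t\to\infty}\frac{\Delta_t}{\pi(V>r_{\lceil Lt\rceil})}\ge\frac{L-1}{L+1}.
\]
\item Suppose $\pi(V^p)=\infty$ with $0<p<q<1$, and let $r_t$ be the levels of $Z_q$. Then $\limsup_tr_t^q\Delta_t=\infty$.
\end{enumerate}
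\end{theorem}

\begin{proof}
For the first part, put $R_t=r_{\lceil Lt\rceil}$. Suppose that $\Delta_t\le\e\,\pi(V>R_t)$ for some $\e\in(0,1)$ and all large $t$. For $r\le R_t$ we have $r\pi(V>R_t)\le\omega(r)$, so
\begin{equation}
|\mu_t(V\wedge r)-\omega(r)|\le\e\,\omega(r).
\label{eq:relative}
\end{equation}
Let $d_t$ be the positive part of $m_t-(1+\e)\omega(r_t)$. Lemma~\ref{lem:compare} and \eqref{eq:ratio} give $d_{t+1}\le d_t\Phi(r_t)/\Phi(r_{t-1})$ for large $t$. Hence $d_t=O(\Phi(r_t))$. This is $o(\omega(r_t))$, since $\phi(v)/v\to0$ and $\omega(r_t)\to\infty$. Therefore $m_t\le(1+\e+o(1))\omega(r_t)$.

The sequence $\omega(r_t)$ has nondecreasing increments, so $\omega(R_t)\ge L[\omega(r_t)-\omega(r_0)]$. Taking $r=R_t$ in \eqref{eq:relative} gives $m_t\ge(1-\e)(L-o(1))\omega(r_t)$. Thus $(1-\e)L\le1+\e$, that is, $\e\ge(L-1)/(L+1)$.

For the second part, if $r_t^q\Delta_t$ were bounded, then \eqref{eq:apriori} would give $\pi(V\ge r)=O(r^{-q})$. This contradicts $\pi(V^p)=\infty$.
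\end{proof}

The second part replaces the rate $h(t)^{-q/(1-q)}$ in the subsequence bound of \cite[Theorem 6]{br} by $r_t^{-q}$, along a subsequence that may now depend on the plan.

\section{Exact constants under polynomial growth}
\label{sec:constants}

In this section we assume that, for some $c,C_\infty\in(0,\infty)$, $\beta\in[0,1)$, and $p\in(0,1)$,
\begin{equation}
\phi(v)\sim cv^\beta,\qquad\liminf_{r\to\infty}r^p\pi(V\ge r)\ge C_\infty.
\label{eq:poly}
\end{equation}
Put $a=p/[1-(p\vee\beta)]$. Let $\tau_t=t^a$ if $\beta\ne p$, and $\tau_t=(t\log t)^a$ if $\beta=p$. When $\beta>p$, define
\begin{equation}
\Lambda=\max_{\theta\ge0}\frac{\theta^\beta+p/(\beta-p)}{p+(1-p)\theta}.
\label{eq:Lambda}
\end{equation}
The ratio increases near $0$ and vanishes at infinity. So the maximum is attained at some $\theta>0$, and $\Lambda>1/(\beta-p)$.

\begin{theorem}
\label{thm:constants}
Assume \eqref{eq:growth} and \eqref{eq:poly}. Every adaptation plan satisfies
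\[
\limsup_{t\to\infty}\tau_tD_t\ge K_*=
\begin{cases}
C_\infty\,[aC_\infty/\pi(\phi(V))]^a,&\beta<p,\\
C_\infty\,c^{-a},&\beta=p,\\
C_\infty\,[(1-\beta)c\Lambda]^{-a},&\beta>p.
\end{cases}
\]
If $\beta<p$ and $\pi(\phi(V))=\infty$, the upper limit is infinite.
\end{theorem}

To interpret $\Lambda$, consider a process that matches $\pi$ up to the level $V=y$ and holds its remaining mass at $V=\theta y$. The best $\theta$ maximizes the relative growth rate of the moment. This choice, and the discounting in the proof below, are suggested by the golden rule of capital accumulation \cite{phelps}.

\begin{proof}
We may assume that $\tau_tD_t\le K<\infty$ for all large $t$, and must show $K\ge K_*$. Example~\ref{ex:poly} and Lemma~\ref{lem:moment} with $q=p$ give
\begin{equation}
m_t=O(\tau_t^{(1-p)/p}),\qquad\pi(V\wedge r)+\sup_t\mu_t(V\wedge r)=O(r^{1-p}).
\label{eq:orders}
\end{equation}
Also, \eqref{eq:poly} gives $\pi(V\wedge r)\ge(C_\infty-o(1))r^{1-p}/(1-p)$.

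\emph{Case $\beta<p$.} By \eqref{eq:orders}, $\phi(V)$ is uniformly integrable under the $\mu_t$, and $J=\pi(\phi(V))$ is finite. Since $D_t\to0$, we have $\mu_t(\phi(V))\to J$, so $m_t\le(J+o(1))t$. With $r^{1-p}=Jt/(aC_\infty)$,
\[
D_t\ge\frac{\pi(V\wedge r)-m_t}{r}\ge\left(\frac{C_\infty}{1-p}-aC_\infty-o(1)\right)r^{-p}=(K_*-o(1))t^{-a}.
\]

\emph{Case $\beta=p$.} Let $G=\limsup_rr^{p-1}\pi(V\wedge r)$, so that $C_\infty/(1-p)\le G<\infty$. Put $y_t=(ct\log t)^{1/(1-p)}$. We use the identity
\[
\mu_t(V^p)=p(1-p)\int_0^\infty\mu_t(V\wedge r)r^{p-2}\,dr.
\]
Bound $\mu_t(V\wedge r)$ by $r$ on $(0,1)$, by $\pi(V\wedge r)+rD_t$ on $[1,y_t]$, and by $m_t$ on $(y_t,\infty)$. Both $D_ty_t^p$ and $m_ty_t^{p-1}$ are bounded, so
\[
\mu_t(V^p)\le p(1-p)(G+o(1))\log y_t=(pG+o(1))\log t.
\]
Summing \eqref{eq:step} gives $m_t\le(pG+o(1))y_t^{1-p}$. Therefore
\[
\pi(V\wedge y_t)\le m_t+y_tD_t\le(pG+Kc^a+o(1))y_t^{1-p}.
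\]
Since $y_{t+1}/y_t\to1$, we obtain $G\le pG+Kc^a$. Hence $Kc^a\ge(1-p)G\ge C_\infty$.

\emph{Case $\beta>p$.} Fix $c_1>c$ and $K_0\ge0$ with $\phi(v)\le c_1v^\beta+K_0$ for $v\ge1$. Put
\[
\sigma=\frac1{1-\beta},\qquad b=(1-p)\sigma>1,\qquad\rho=(1-\beta)c_1\Lambda,\qquad y_t=(\rho t)^\sigma\quad(t>0).
\]
The concave function $u^\beta-(1-p)\Lambda u$ vanishes at $0$. Since $(1-p)\Lambda>1$, it is negative at $1$ and decreasing on $[1,\infty)$. By \eqref{eq:Lambda}, its maximum is $p\Lambda-p/(\beta-p)$. Consequently
\[
g(u)=(u\wedge1)^\beta-(1-p)\Lambda(u\wedge1)
\]
dominates this function, and $\sup g-\inf g$ equals $\chi=\Lambda-\beta/(\beta-p)>0$. Direct integration gives
\begin{equation}
\int_0^1g'(u)u^{-p}\,du=-\chi,
\label{eq:gintegral}
\end{equation}
and the integral converges absolutely because $\beta>p$.

Since $b/t=(1-p)\Lambda c_1y_t^{\beta-1}$, we have $c_1v^\beta-bv/t\le c_1y_t^\beta g(v/y_t)$. Now use \eqref{eq:step}, the expansion $(t+1)^{-b}=t^{-b}(1-b/t+O(t^{-2}))$, and the bound $m_t=O(t^b)$ from \eqref{eq:orders}. They give
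\begin{align*}
\frac{m_{t+1}}{(t+1)^b}-\frac{m_t}{t^b}
&\le t^{-b}\mu_t(c_1V^\beta-bV/t)+O(t^{-b}+t^{-2})\\
&\le c_1\rho^{\sigma\beta}t^{a-1}\left[\pi(g(V/y_t))+\chi D_t\right]+O(t^{-b}+t^{-2}).
\end{align*}
The errors are summable, and the partial sums on the left are at least $-m_1$. Thus
\begin{equation}
\frac1{\log T}\sum_{t=1}^Tt^{a-1}\pi(g(V/y_t))\ge-\chi K-o(1).
\label{eq:average}
\end{equation}

Let $f(v)=v^p\pi(V>v)$ for $v>0$. This function is bounded by \eqref{eq:orders}, and its lower limit at infinity is at least $C_\infty$. Since $\pi(g(V/y))=\int_0^1g'(u)\pi(V>uy)\,du$, the left side of \eqref{eq:average} equals
\[
\rho^{-a}\int_0^1g'(u)u^{-p}S_T(u)\,du,\qquad S_T(u)=\frac1{\log T}\sum_{t=1}^T\frac{f(uy_t)}{t}.
\]
For $x\in[t,t+1]$, monotonicity of the tail gives
\[
(1+1/t)^{-a}f(uy_{t+1})\le f(uy_x)\le(1+1/t)^af(uy_t).
\]
So $S_T(u)\log T=\int_1^Tf(uy_x)\,dx/x+O(1)$. Because $uy_x=y_{u^{1/\sigma}x}$, a change of variables shows that $S_T(u)-S_T(1)\to0$ for each $u\in(0,1]$. The $S_T$ are uniformly bounded. By dominated convergence and \eqref{eq:gintegral}, the left side of \eqref{eq:average} is $-\chi\rho^{-a}S_T(1)+o(1)$. Since $\liminf_TS_T(1)\ge C_\infty$, we obtain $K\ge C_\infty\rho^{-a}$. Finally let $c_1\downarrow c$.
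\end{proof}

\section{Matching upper bounds}
\label{sec:upper}

We first show that the recursion \eqref{eq:levels} is realized by an adaptive process. The tool is Strassen's theorem on the convex order \cite[Theorem 8]{strassen}, in the following form. Let $U,U'$ be integrable real random variables with $\E U=\E U'$ and $\E[U'\wedge r]\le\E[U\wedge r]$ for all real $r$. Then they have a coupling in which $\E[U'\mid U]=U$.

\begin{theorem}
\label{thm:attain}
Let $\X=[1,\infty)$, $V(x)=x$, and $x_0=1$. Let $\pi$ be any probability measure on $\X$ with infinite mean, let $\phi:(0,\infty)\to(0,\infty)$ be concave, and let $r_t$ be the levels of $Z\sim\pi$. There are a Markov family satisfying \eqref{eq:growth} and an adaptation plan such that
\[
D_t=\pi(V>r_t)\qquad\text{for all }t\in\Z_+.
\]
If $\pi$ has no atoms, the kernels can be chosen to preserve $\pi$.
\end{theorem}

\begin{proof}
Let $U=Z\wedge r_t+\phi(Z\wedge r_t)$ and $U'=Z\wedge r_{t+1}$. Their means agree by \eqref{eq:levels}. If $r\le r_t+\phi(r_t)$, then $U\wedge r\ge Z\wedge r\ge U'\wedge r$ pointwise. For larger $r$, we have $\E[U\wedge r]=\E U\ge\E[U'\wedge r]$.

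Strassen's theorem gives a Borel kernel $\mathcal K_t$ on $\X$ that carries the law of $U$ to that of $U'$, with $\int y\,\mathcal K_t(z,dy)=z$. This identity holds for every $z$ after setting $\mathcal K_t(z,\cdot)=\delta_z$ on a null set. The kernels $\P_{t+1}(x,\cdot)=\mathcal K_t(x+\phi(x),\cdot)$ satisfy \eqref{eq:growth} with equality. Under the plan $\Gamma_t=t$, induction shows that $X_t$ has the law of $Z\wedge r_t$. Hence $D_t=\pi(V>r_t)$.

If $\pi$ has no atoms, let $\P_{(t,z)}(x,\cdot)$ equal $\P_t(x,\cdot)$ when $x=z$ and $\delta_x$ otherwise. These kernels preserve $\pi$, and the plan $\Gamma_t=(t,X_{t-1})$ gives the same process.
\end{proof}

When $\pi$ is the law of $Z_p$, condition \eqref{eq:tail} holds and $D_t=r_t^{-p}$. So \eqref{eq:limsup} is optimal up to a constant factor for every concave $\phi$. For a general law of $V$, the first part of Theorem~\ref{thm:notail} is optimal up to a constant factor and an arbitrarily small dilation of time.

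The constants of Theorem~\ref{thm:constants} are attained without adaptation.

\begin{theorem}
\label{thm:chain}
Let $p\in(0,1)$, $\beta\in[0,1)$, and $c,K>0$. There is a Markov kernel $\P$ on a countable space, with an invariant probability $\pi$, a starting point, and functions $V,\phi$, such that \eqref{eq:growth} holds and
\[
\phi(v)\sim cv^\beta,\qquad\pi(V\ge r)\sim C_\infty r^{-p},\qquad\lim_{t\to\infty}\tau_tD_t=K_*=K
\]
for some $C_\infty>0$.
\end{theorem}

\begin{proof}
The construction extends the stationary delay of a renewal process; see \cite{lindvall}. Let $\pi_0\ge\pi_1\ge\cdots$ be positive probabilities on $\Z_+$, and put $e_k=\sum_{j\ge k}\pi_j$. Adjoin states $0^*,1^*,\dots$ of $\pi$-measure zero. Given $\lambda_k\in[0,1]$, define probability measures $\eta_0=\delta_0$ and $\eta_{k+1}=(1-\lambda_k)\eta_k+\lambda_k\delta_{k+1}$. With $u_k=(1-\lambda_k)\pi_{k+1}/\pi_k\in[0,1]$, set
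\[
\P(k,\cdot)=u_k\delta_{k+1}+(1-u_k)\eta_k,\qquad\P(k^*,\cdot)=\frac{e_{k+1}\delta_{(k+1)^*}+\pi_k\eta_k}{e_k}.
\]
Then $\pi_k\P(k,\cdot)=\pi_k\eta_k-\pi_{k+1}\eta_{k+1}+\pi_{k+1}\delta_{k+1}$, which telescopes to
\[
\sum_{k<t}\pi_k\P(k,\cdot)=\sum_{k\le t}\pi_k\delta_k-\pi_t\eta_t.
\]
Letting $t\to\infty$ gives $\pi\P=\pi$. The same identity gives $\P^t(0^*,\cdot)=\sum_{k<t}\pi_k\delta_k+e_t\delta_{t^*}$ by induction. So the chain started at $0^*$ has $D_t=e_t$. For any $V$, writing $z_k=\eta_k(V)$, we have
\begin{align}
\P V(k)-V(k)&=\frac{\pi_{k+1}}{\pi_k}[V(k+1)-z_{k+1}]-[V(k)-z_k],\label{eq:drift1}\\
\P V(k^*)&=V((k+1)^*)+\frac{\pi_k}{e_k}[z_k-V((k+1)^*)].\label{eq:drift2}
\end{align}

\emph{Case $\beta>p$.} Let $\theta>0$ attain \eqref{eq:Lambda}, and put
\[
\sigma=\frac1{1-\beta},\qquad\rho=(1-\beta)c\Lambda,\qquad y_k=(\rho k)^\sigma,\qquad\zeta=1-\frac1{(\beta-p)\Lambda}\in(0,1).
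\]
Choose
\[
e_k=(1+K^{-1/a}k)^{-a},\quad V(k)=1+y_k,\quad V(k^*)=1+\theta y_k,\quad\lambda_k=\frac{\zeta(y_{k+1}-y_k)}{y_{k+1}-\zeta y_k}.
\]
The sequence $e_k$ is convex, so $\pi_k=e_k-e_{k+1}$ decreases. Induction gives $z_k=1+\zeta y_k$. Up to errors $O(k^{-2})$,
\[
\frac{y_{k+1}}{y_k}=1+\frac\sigma k,\qquad\frac{\pi_{k+1}}{\pi_k}=1-\frac{a+1}k,\qquad\frac{\pi_k}{e_k}=\frac ak.
\]
Also $a=p\sigma$, $\sigma-a-1=(\beta-p)\sigma$, and $\sigma y_k/k=c\Lambda y_k^\beta$. So \eqref{eq:drift1} and \eqref{eq:drift2} give
\begin{align*}
\P V(k)-V(k)&\sim(1-\zeta)(\beta-p)\,c\Lambda y_k^\beta=cy_k^\beta,\\
\P V(k^*)-V(k^*)&\sim[(1-p)\theta+p\zeta]\,c\Lambda y_k^\beta=c(\theta y_k)^\beta,
\end{align*}
where the last equality is \eqref{eq:Lambda}.

The sublevel sets of $V$ are finite. Hence for each $\e>0$ there is $K_\e\ge0$ with $\P V-V\le(c+\e)V^\beta+K_\e$. The function $\phi(v)=\inf_\e[(c+\e)v^\beta+K_\e]$ is positive and concave, satisfies \eqref{eq:growth}, and has $\phi(v)\sim cv^\beta$. Finally, $\pi(V\ge V(k))=e_k\sim Kk^{-a}$ gives $C_\infty=K\rho^a$, so $K_*=K$.

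\emph{Case $\beta\le p$.} Let $\pi_k=aK/(k\tau_k)$ for $k\ge k_0$, and spread the remaining mass evenly over $k<k_0$. For large $k_0$ this is a nonincreasing probability sequence, and $e_k\sim K/\tau_k$. Take $\phi(v)=cv^\beta$, $\lambda_k=0$, and $V(k^*)=1$. Define recursively
\[
V(k)=1+\frac{J_k}{\pi_k},\qquad J_k=\sum_{j<k}\pi_j\phi(V(j)).
\]
Then $z_k=1$. By \eqref{eq:drift1} and \eqref{eq:drift2}, $\P V-V$ equals $\phi(V)$ at $k$ and $0$ at $k^*$. The sequence $V(k)$ increases to infinity, and $J_{k+1}-J_k\sim c\pi_k^{1-\beta}J_k^\beta$. In particular $J_{k+1}/J_k\to1$, so
\[
J_{k+1}^{1-\beta}-J_k^{1-\beta}\sim(1-\beta)c\,\pi_k^{1-\beta}.
\]
If $\beta<p$, the right side is summable and $J_k\to J=\pi(\phi(V))<\infty$. Then $V(k)\sim Jk^{1/(1-p)}/(aK)$, which gives $C_\infty=K^{1-p}(J/a)^p$. If $\beta=p$, summation gives $J_k\sim c^{1/(1-p)}aK\log k$. Then $V(k)\sim(ck\log k)^{1/(1-p)}$, which gives $C_\infty=Kc^a$. In both cases $K_*=K$.
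\end{proof}

The next result shows that \eqref{eq:tradeoff} is sharp. In particular, the upper limit in \eqref{eq:limsup} cannot in general be replaced by a lower limit.

\begin{proposition}
\label{prop:tradeoff}
Let $p,\beta\in(0,1)$ and $0<u<(\beta\wedge p)/(1-\beta)$. There is a Markov chain with an invariant probability $\pi$, satisfying \eqref{eq:tail} with $C=1$ and \eqref{eq:growth} with $\phi(v)=cv^\beta$ for some $c>0$, such that
\[
D_t=O(t^{-u}),\qquad\liminf_{t\to\infty}t^{\ell(u)}D_t<\infty.
\]
\end{proposition}

\begin{proof}
Let $\pi$ be the law of $Z_p$ on $[1,\infty)$. Make these points absorbing, with $V(x)=x$. Adjoin states $0^*,1^*,\dots$ and start at $0^*$. Put $\sigma=1/(1-\beta)$, $z_0=1$, and $T_0=0$. Define $N_n$, $T_{n+1}$, and $z_{n+1}$ by
\[
N_n=\lceil z_n^{p/u}\rceil,\qquad T_{n+1}=T_n+N_n+1,\qquad\int_{z_n}^{z_{n+1}}x\,\pi(dx)=z_n^{-p}N_n^\sigma.
\]
Set $V((T_n+j)^*)=1+j^\sigma$ for $0\le j\le N_n$. If $j<N_n$, the chain advances to the next starred state. Since $\sigma-1=\sigma\beta$, this step satisfies \eqref{eq:growth} for a fixed $c$. If $j=N_n$, draw a point from $\pi$ conditioned on $(z_n,\infty)$. Move there if the point is at most $z_{n+1}$, and to $T_{n+1}^*$ otherwise. This step has $\P V\le1+N_n^\sigma=V$.

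For $T_n\le t<T_{n+1}$, the law $\mu_t$ agrees with $\pi$ on $[1,z_n]$ and puts its remaining mass at $t^*$. Hence $D_t=z_n^{-p}$. Writing $\ell=\ell(u)>u$, we have
\[
z_{n+1}^{1-p}-z_n^{1-p}=\frac{1-p}{p}z_n^{-p}N_n^\sigma\asymp z_n^{(1-p)\ell/u}.
\]
Thus $z_n\to\infty$ and $z_{n+1}\asymp z_n^{\ell/u}$, and so $T_{n+1}\asymp N_n\asymp z_n^{p/u}$. It follows that $D_t=O(t^{-u})$ and $D_{T_{n+1}}\asymp T_{n+1}^{-\ell}$.
\end{proof}

If the process may be designed for a single time $t$, only the constant in \eqref{eq:br} can be improved. Take the same Pareto target, with $x_0=1$ and $\phi(v)=cv^\beta$. Apply $x\mapsto x+\phi(x)$ for $t-1$ steps, reaching a point asymptotic to $h(t)$. Then jump according to $\pi|_{[1,r]}+r^{-p}\delta_1$, with $r$ chosen to preserve the mean. This gives $D_t=r^{-p}\sim[(1-p)h(t)/p]^{-p/(1-p)}$. So the first bound in \eqref{eq:convert}, with $m_t$ replaced by $h(t)$, is asymptotically exact for that problem.

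\section{Example: adaptive Langevin and random-walk Metropolis}
\label{sec:example}

Let $\pi$ be the Student distribution on $\R^d$ with $\nu>0$ degrees of freedom. Its density is proportional to $e^{-U}$, where $U=(\nu+d)\log W$ and $W(x)=(1+\norm x^2/\nu)^{1/2}$. We consider two Markov families.
\begin{enumerate}
\item The unadjusted Langevin kernels move from $x$ to $x-\gamma\nabla U(x)+\sqrt{2\gamma}\,N$, where $N$ is standard Gaussian and $\gamma\in(0,1)$.
\item The random-walk Metropolis kernels propose $x+\xi_\gamma$ and accept with probability $1\wedge e^{U(x)-U(x+\xi_\gamma)}$. The increments are symmetric, with $\sup_\gamma\E\norm{\xi_\gamma}^\alpha<\infty$ for some $\alpha>\nu+2$.
\end{enumerate}

\begin{proposition}
For either family, every starting point, and every adaptation plan,
\[
\limsup_{t\to\infty}t^{\nu/2}\,\W_{\norm\cdot\wedge1}(\mu_t,\pi)>0.
\]
If this upper limit is finite, then $\W_{\norm\cdot\wedge1}(\mu_t,\pi)\asymp t^{-\nu/2}$. Both statements also hold in total variation.
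\end{proposition}

\begin{proof}
For the Langevin family, fix any $\alpha>\nu+2$. Let $S$ be the displacement in one step from $x$. We claim that, uniformly in $x$ and $\gamma$,
\[
\E\norm S^\alpha=O(1),\qquad\norm{\E S}=O(1/W(x)).
\]
The function $W$ is $\nu^{-1/2}$-Lipschitz, so $\norm{\nabla U}\le(\nu+d)/(\sqrt\nu\,W)$. This proves the claim for the Langevin family. For the Metropolis family, $\norm S\le\norm{\xi_\gamma}$, and the rejection probability is at most
\[
[U(x+\xi_\gamma)-U(x)]\vee0\le\frac{(\nu+d)\norm{\xi_\gamma}}{\sqrt\nu\,W(x)}.
\]
Since $\E\xi_\gamma=0$, the claim follows in this case too.

Put $V=W^\alpha$. Then $\norm{\nabla V}=O(W^{\alpha-1})$ and $\norm{\nabla^2V}=O(W^{\alpha-2})$. Also $W(x+sS)\le W(x)(1+\norm S/\sqrt\nu)$ for $s\in[0,1]$. Taylor's formula therefore gives $\P_\gamma V-V\le cW^{\alpha-2}$ for a constant $c$. This is \eqref{eq:growth} with $\phi(v)=cv^\beta$ and $\beta=1-2/\alpha$.

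Integration in polar coordinates gives $\pi(W\ge r)\asymp r^{-\nu}$, so \eqref{eq:tail} holds with $p=\nu/\alpha<\beta$. Since $p/(1-\beta)=\nu/2$ and $\log V$ is Lipschitz, the result follows from Theorem~\ref{thm:main}, Example~\ref{ex:poly}, and \eqref{eq:metrics}.
\end{proof}

With the same $V$, the exponent in \eqref{eq:br} is $\frac\nu2\cdot\frac\alpha{\alpha-\nu}$, as found for the Langevin family in \cite[Example 5]{br}. It exceeds $\nu/2$ for every $\alpha$, and it approaches $\nu(\nu+2)/4$ as $\alpha\downarrow\nu+2$. Here a single moment above $\nu+2$ gives the exponent $\nu/2$, with no power or logarithmic loss.

\section{Final discussion}
\label{sec:discussion}

Under \eqref{eq:growth} and \eqref{eq:tail}, the fastest rate that one adaptation plan can sustain is $r_t^{-p}$. For polynomial growth, the rate in \eqref{eq:br} describes a process tuned to a single time, and \eqref{eq:tradeoff} interpolates sharply between the two exponents. The lower bounds use the dynamics only through \eqref{eq:step}, so they apply equally to ordinary Markov chains.

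The extremal processes of Section~\ref{sec:upper} are built to test the hypotheses and are not practical samplers. A particular algorithm may be slower. We have not determined the best constant for irreducible reversible chains or for the weak distance. It would also be useful to know how fast adaptation must diminish for \eqref{eq:limsup} to hold as a lower limit.

\appendix
\section*{Supporting technical results}

The first lemma records standard facts about concave functions.

\begin{lemma}
\label{lem:mixture}
Let $\phi:(0,\infty)\to(0,\infty)$ be concave. Then $0\le\phi'(v)\le\phi(v)/v$, so $\phi$ is nondecreasing and $\phi(v)/v$ is nonincreasing. There is a finite measure $\lambda$ on $[1,\infty]$ such that, for all $v\ge1$,
\[
\lambda((v,\infty])=\phi'(v),\qquad\phi(v)=\int(v\wedge r)\,\lambda(dr).
\]
\end{lemma}

\begin{proof}
The line $u\mapsto\phi(v)+\phi'(v)(u-v)$ dominates $\phi$, so it is positive on $(0,\infty)$. This gives the bounds on $\phi'$. The function $\phi'$ is right-continuous and nonincreasing, so it is the tail of a measure on $(1,\infty]$. Add an atom of size $\phi(1)-\phi'(1)$ at $1$. By Fubini's theorem, $\int(v\wedge r)\lambda(dr)=\phi(1)+\int_1^v\phi'(u)\,du=\phi(v)$.
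\end{proof}

The second lemma relates the levels to the integrals $H$ and $h$.

\begin{lemma}
\label{lem:levels}
For any reference variable, the levels increase strictly to infinity and satisfy $\omega(r_{t+1})\le(1+\phi(1))\omega(r_t)$ and
\begin{equation}
1+\phi'(r_{t+1})\le\frac{\Phi(r_{t+1})}{\Phi(r_t)}\le1+\phi'(r_t).
\label{eq:ratio}
\end{equation}
Moreover, $H(r_t)\le t$ and $\omega(r_t)\le h(t)$. If $\phi(v)/v\to0$, then $H(r_t)\sim t$.
\end{lemma}

\begin{proof}
The first two claims follow from $\phi(1)\le\Phi\le\phi(1)\omega$. For $r<\bar r$, concavity gives
\[
\phi'(\bar r)[\omega(\bar r)-\omega(r)]\le\Phi(\bar r)-\Phi(r)\le\phi'(r)[\omega(\bar r)-\omega(r)].
\]
Together with \eqref{eq:levels}, this proves \eqref{eq:ratio}. Since $dH=d\omega/\Phi$ and $\Phi$ is nondecreasing,
\[
\frac1{1+\phi'(r_t)}\le\frac{\Phi(r_t)}{\Phi(r_{t+1})}\le H(r_{t+1})-H(r_t)\le1.
\]
Summing gives both claims about $H$. Finally, Jensen's inequality gives $\omega(r_{t+1})\le\omega(r_t)+\phi(\omega(r_t))$, while $h(t+1)\ge h(t)+\phi(h(t))$. As $\omega(r_0)\le h(0)$, induction gives $\omega(r_t)\le h(t)$.
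\end{proof}

\end{document}
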